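# QuoteQueue: Predictable Admission Delays at Full Utilization for Cross-Facility HPC Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Queue-aware federated learning (FL) across HPC facilities assumes that admission delays can be forecast with sub-Gaussian error. Whether this is possible depends on the batch scheduler, and predictable schedulers are commonly thought to waste nodes or lengthen waits. We determine this trade-off for multi-node, multi-facility workloads at a fraction $1-\varepsilon$ of capacity, where mean delays are of order $1/\varepsilon$. We propose QuoteQueue, which converts a given scheduler into one that quotes every job a start time at submission. With known run times, the quotes are exact, no job is preempted, and the mean delay of every job type grows by only $O(\log(1/\varepsilon))$. With random run times, the error is sub-Gaussian with parameter $O(\sqrt{\log(1/\varepsilon)})$, against an error of order $\varepsilon^{-1/2}$ under first-come-first-served, and the overall mean delay grows by a factor of at most $1+o(1)$. Both logarithmic orders are optimal over all schedulers and predictors. As a consequence, a federation can wait once and then train with zero staleness at a cadence independent of the load.

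## 1. Introduction

When a model is trained across supercomputers, every contribution first waits in a batch queue. FedQueue (Li et al., 2026) plans each round around a forecast of this *admission delay*. Its staleness guarantee, Lemma 5.4 of that paper, requires the forecast error to be conditionally centered and $\rho$-sub-Gaussian, and the slack it needs is proportional to $\rho$.

How small can $\rho$ be on a busy machine? A better predictor cannot settle this, because the delay depends on events after submission. Priority rules let future jobs overtake waiting ones. First-come-first-served (FCFS) prevents overtaking, but accumulates the run-time uncertainty of the whole queue. Reserving every job its full walltime removes the uncertainty, but loses a constant fraction of the machine. These examples suggest that a facility must choose among utilization, short waits and reliable forecasts.

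We show that it can have all three, up to logarithmic terms. QuoteQueue combines (i) a *short pool* of jobs that will start soon, (ii) a *calendar* of fixed appointments that holds the rest of the backlog, and (iii) a *planner* that imitates a reference scheduler using only small changes in service rates. Randomness is absorbed by sending more or fewer new jobs to the pool, so appointments never move.

Our contributions are as follows. **(1) A general conversion.** For any reference scheduler with a steady state and $O(1/\varepsilon)$ delays, QuoteQueue attains the bounds in Table 1. Jobs may need nodes at several facilities simultaneously, and several capacity constraints may saturate together. **(2) Matching lower bounds.** With random run times, $\rho$-sub-Gaussian forecasts are compatible with utilization $1-e^{-\Theta(\rho^2)}$ and no more. With known run times, the logarithmic cost of exact quotes is unavoidable. **(3) Training without staleness.** Any number of synchronous rounds can be booked behind a single queue wait.

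**Table 1.** Guarantees at utilization $1-\varepsilon$.

| Run times | Forecast parameter $\rho$ | Added mean delay, each type |
|---|---|---|
| Known | $0$ | $O(\log\frac1\varepsilon)$, optimal |
| Random, one bottleneck | $O(\sqrt{\log\frac1\varepsilon})$, optimal | $O(\log\frac1\varepsilon)$ |
| Random, several bottlenecks | $O(\sqrt{\log\frac1\varepsilon})$, optimal | $O(\varepsilon^{-1}\log^{-1/4}\frac1\varepsilon)$ |

## 2. Related Work

### 2.1 Queue Forecasts and Predictable Scheduling

Wait-time prediction usually takes the scheduler as given (Whitt, 1999; Nurmi et al., 2007), as do queue-aware training systems (Li et al., 2026; Palanciyan et al., 2026). The cost of predictability has been measured experimentally for backfilling (Mu'alem and Feitelson, 2001) and advance reservations (Smith et al., 2000). Closest in aim is PCS (Faisal et al., 2024), which argues that predictability inherently conflicts with performance and searches for compromises by simulation.

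### 2.2 Due-Date Quotation

Asymptotically optimal lead-time quotation is known in single-server models (Plambeck, 2004; Kaminsky and Lee, 2008; Ata and Olsen, 2009). These results concern leading-order costs and do not identify the smallest possible forecast error. Under adversarial arrivals, commitment carries a multiplicative penalty (Bansal et al., 2011). Truong (2015) derives optimal advance bookings from optimal uncommitted decisions in a two-class model with overtime.

### 2.3 Heavy-Traffic Control

Preemptive policies with asymptotically optimal mean response time are known for multiserver jobs with divisible node requirements (Grosof et al., 2022), and for general packing constraints with one bottleneck (Xie et al., 2026). They allow richer job-size distributions than we do, but give no forecasts.

We borrow several ideas from this area:

- periodic review (Harrison, 1998) and workload reduction (Harrison and Van Mieghem, 1997);
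- logarithmic safety stocks and regret (Bell and Williams, 2001; Meyn, 2009);
- logarithmic diversion thresholds (Spencer et al., 2014);
- quadratic drift bounds (Eryilmaz and Srikant, 2012).

Lemma 5.2 uses the averaging idea behind fiber polytopes (Billera and Sturmfels, 1992).

### 2.4 Positioning

We treat the forecast hypothesis of FedQueue as a property that a scheduler can be designed to have. To our knowledge, the conversion of a general scheduler and the two tight logarithmic laws are new.

## 3. Problem Formulation

### 3.1 Problem Setup

Time is divided into slots $t=0,1,\dots$. There are $K$ facilities with $P$ nodes in total, and $n$ job types. A type-$i$ job occupies a prescribed number of nodes at each facility, all at once. It needs at least one node and fits in the empty system.

Its run time lies in $\{1,\dots,\bar h\}$ and has mean $m_i$. Run times are independent of each other and of arrivals, are identically distributed within a type, and are revealed only by running the job. A type is *deterministic* if its run time is constant.

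A *configuration* is a vector $s\in\mathbb Z_+^n$ of job counts that fit together. Let $\mathcal S$ be the set of configurations and $\mathcal C$ its convex hull, the capacity region. Since $\mathcal S$ is finite and downward closed, every facet of $\mathcal C$ other than $x_i\ge0$ has the form $\mu\cdot x\le1$ with $\mu\ge0$ rational.

Arrival vectors are i.i.d. across slots, have entries at most $\bar A$, and equal zero with probability at least $p_0>0$. Their mean $\lambda$ satisfies
$$\lambda_im_i=(1-\varepsilon)\nu_i,$$
where $\nu$ is a fixed boundary point of $\mathcal C$ with positive entries. We call $1-\varepsilon$ the *utilization*.

The facets $\mu$ with $\mu\cdot\nu=1$ are the *bottlenecks*, and they form the rows of a matrix $M$. Almost every $\nu$ has exactly one. A *bottleneck type* is one whose column of $M$ is nonzero. Since $\mathcal C$ is a polytope, there is $\eta_0>0$ such that
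$$Mv\le0,\quad \|v\|\le\eta_0\quad\Longrightarrow\quad \nu+v\in\mathcal C.\tag{1}$$

### 3.2 Schedulers and Admission Delays

The system starts empty. In each slot, a possibly randomized scheduler sees the arrivals and then runs jobs that form a configuration $s(t)$. It may suspend and resume jobs, provided at most $b$ jobs are started but unfinished, for a fixed $b\ge n(P+1)$. Without such a cap, starting a job would mean nothing.

The admission delay $q$ of a job is its start slot minus its arrival slot. Just before slot $t$, let $N_i(t)$ count the type-$i$ jobs waiting to start, and let $Q_i(t)$ be the total remaining run time of all type-$i$ jobs present. Write
$$\langle a_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E a_t .$$
Following Little's law, the *mean delay* of type $i$ is $\bar q_i=\langle N_i(t)\rangle/\lambda_i$. The overall mean delay is $\bar q=\sum_i\lambda_i\bar q_i/\sum_i\lambda_i$.

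### 3.3 Predictability

Let $\mathcal F$ be everything the scheduler has seen or drawn when a job is submitted. A scheduler is *$\rho$-predictable* if every job has an $\mathcal F$-measurable quote $\hat q$ whose error $e=q-\hat q$ satisfies
$$\mathbb E[\exp(\theta e)\mid\mathcal F]\le \exp(\theta^2\rho^2/2)\qquad\text{for all }\theta\in\mathbb R .$$
This is the concentration condition used by Li et al. (2026). The case $\rho=0$ means exact start times.

Throughout, $c,C>0$ may change from line to line. They depend only on the facilities, the job types, $\nu,\bar A,p_0,b$ and the constant $B$ in Assumption 5.1. They never depend on $\varepsilon$ or on time.

## 4. Predictable Scheduling Algorithm

Slots are grouped into *frames* of length $\ell=2\cdot\bar h!$, and frames into *periods* of length $H=\Theta(\log(1/\varepsilon))$. Period $r$ is $[rH,(r+1)H)$. From the data of period $r$, the planner produces a vector $y_r$ of service amounts, which is executed in period $r+D$. We set $y_r=H\nu$ for $r<0$. Section 4.3 lists the parameters.

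### 4.1 Facility Algorithm Components

**Frames and lanes.** Frames alternate between *fixed* and *flexible*. A fixed frame has target $\nu$. A flexible frame in a period that executes $y$ has target $2y/H-\nu$. Each target is written as the mean of a distribution on $\mathcal S$, always the same distribution $\alpha$ for fixed frames.

Each of the two streams of frames keeps a deficit vector in $\mathbb R^{\mathcal S}$, initially zero. For each frame, it adds the distribution, selects a configuration $s$ of largest deficit, and subtracts one from that deficit. This is a greedy form of chairman assignment (Tijdeman, 1980). The frame then offers $s_i$ *lanes* to type $i$, each able to run one job.

**Appointments.** The first slot of a fixed frame with $s_i\ge1$ is a *type-$i$ appointment*. All appointments are therefore known at time zero.

> **Algorithm 1: Admission and service for type $i$**
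>
> 1. An arriving job joins pool $i$ if the pool holds fewer than $H$ waiting jobs. Otherwise it books the earliest free appointment at least $\Lambda$ slots ahead.
> 2. The job receives the quote $\hat q=\mathbb E[q\mid\mathcal F]$.
> 3. At an appointment, the booked job, if any, starts on one lane.
> 4. In every slot, each other free lane resumes the oldest suspended job or, if there is none, starts the oldest job in the pool. A deterministic type starts jobs only in slots divisible by $m_i$.
> 5. Jobs still running at the end of a frame are suspended.

According to the outcome of step 1, we call a job a *pool job* or a *calendar job*.

### 4.2 Planner Algorithm Components

Let $A_{i,r}$ and $J_{i,r}$ be the numbers of type-$i$ jobs that arrive and start in period $r$. List the run times of the started jobs in order as $h_{i,r,1},h_{i,r,2},\dots$, and extend the list with fresh independent draws. Put
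$$\xi_{i,r}(j)=\sum_{j'\le j}(h_{i,r,j'}-m_i),\qquad X_{r,i}=m_iA_{i,r}+\xi_{i,r}(A_{i,r})-H\nu_i.\tag{2}$$

The planner simulates the reference scheduler on the real arrival times, giving the $j$-th type-$i$ arrival of period $r$ the run time $h_{i,r,j}$. Thus $X_r+H\nu$ is the work entering the simulation in period $r$. Let $W_r=MQ^{\rm sim}(rH)$ be the simulated bottleneck workload.

The reference may change its service rates abruptly, which existing promises would not permit. The planner therefore follows it with a slower process $V_r$, starting at $V_0=0$. A Lipschitz map $\psi$ with $M\psi(V)=V$, supplied by Lemma 5.2, turns $V_r$ into a target backlog for each type.

> **Algorithm 2: Planner for period $r$, run at the start of period $r+2$**
>
> 1. Let $z$ be the point of $\{z\ge0:\ V_r+MX_r\le Mz\le W_{r+1}\}$ nearest to $\psi(V_r)+X_r$.
> 2. Obtain $V_{r+1}$ by moving from $Mz$ toward $W_{r+1}$ for a distance $\min\{\sqrt H,\|W_{r+1}-Mz\|\}$.
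> 3. Set $v_r=\psi(V_r)+X_r-\psi(V_{r+1})$.
> 4. Set $y_r=H\nu+(1-\kappa)\,v_r\,\mathbf 1\{\|v_r\|\le\eta H\}$.

**One bottleneck.** If $M$ has a single row $\mu$, we use a direct variant with no simulation. In (2), replace $\xi_{i,r}(A_{i,r})$ by $\xi_{i,r}(J_{i,r})$. Replace steps 1 and 2 by $V_{r+1}=(V_r+\mu\cdot X_r)^+$. With $Q_\infty$ the steady-state backlog of the reference, take
$$\psi_i(V)=V\,\frac{\mathbb EQ_{\infty,i}}{\mu\cdot\mathbb EQ_\infty}\,\mathbf 1\{\mu_i>0\}.$$

### 4.3 Parameter Selection

Let $\beta=(2\ell)^{-1}\min_i\sum_{s:s_i\ge1}\alpha_s$, which is positive because $\nu>0$. Let $g\ge\ell$ be a constant integer such that any $g$ consecutive slots contain an appointment of every type (Lemma B.1). Set
$$\eta=\min\{\eta_0/2,\beta/4\},\qquad \Lambda=(H+P+1)g,\qquad D=2g+2 .$$
Take $H$ to be the least multiple of $2\ell$ above $C_*\log(1/\varepsilon)$, for a large constant $C_*$. Take $\kappa=\varepsilon$ if all types are deterministic or there is one bottleneck, and $\kappa=H^{-1/4}$ otherwise.

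## 5. Theoretical Analysis

**Assumption 5.1 (Reference Scheduler).** Under the reference scheduler, the time-averaged law of $Q(t)$ converges weakly, together with its first moments, to the law of a vector $Q_\infty$ with $\mathbb E\|Q_\infty\|\le B/\varepsilon$.

Such schedulers always exist. One example draws a configuration from $\alpha$ in each slot and serves each type in arrival order. The reference may be preemptive and need not be predictable at all.

### 5.1 Main Results

**Lemma 5.2 (Mean-Preserving Lifting).** There is a $C$-Lipschitz map $\psi:M\mathbb R_+^n\to\mathbb R^n_+$ with $\psi(0)=0$, $M\psi(V)=V$, and $\mathbb E\psi(MQ_\infty)\le\mathbb EQ_\infty$ coordinatewise.

**Theorem 5.3 (Guarantees of QuoteQueue).** Under Assumption 5.1, the following hold for all sufficiently small $\varepsilon$.

(a) Calendar jobs and all jobs of deterministic types start exactly when quoted and are never suspended. Every job finishes within $C$ slots of its start.

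(b) QuoteQueue is $C\sqrt{\log(1/\varepsilon)}$-predictable, and every error satisfies $|e|\le C\log(1/\varepsilon)$.

(c) If all types are deterministic, or there is one bottleneck, then for every type $i$,
$$\bar q_i\le\bar q_i^{\,\rm ref}+C\log(1/\varepsilon).$$

(d) In all cases, $\bar q_i\le\bar q_i^{\,\rm ref}+C\varepsilon^{-1}\log^{-1/4}(1/\varepsilon)$ for every $i$, and $\bar q\le(1+o(1))\,\bar q^{\,\rm ref}$.

**Theorem 5.4 (Limits of Predictability).** Consider any $\rho$-predictable scheduler with finite mean delays, and any bottleneck type $j$. Then
$$\log(1/\varepsilon)\le C(1+\rho^2+\bar q_j).$$
If type $j$ is not deterministic, then $\log(1/\varepsilon)\le C(1+\rho^2)$.

**Corollary 5.5 (Tight Laws).** As $\varepsilon\to0$:

(a) If some bottleneck type is not deterministic, the infimum of $\rho$ over $\rho$-predictable schedulers with finite mean delays is $\Theta(\sqrt{\log(1/\varepsilon)})$.

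(b) On one node with two deterministic types of different lengths, the least overall mean delay under exact quotes exceeds that of non-preemptive shortest-job-first by $\Theta(\log(1/\varepsilon))$.

**Remark 5.6 (Comparison with FCFS).** On one node with one random type, the conditional variance of the FCFS delay grows linearly with the queue length (cf. Whitt, 1999). The best predictor therefore has root-mean-square error $\Theta(\varepsilon^{-1/2})$. Controlled overtaking reduces the error variance from order $1/\varepsilon$ to $O(\log(1/\varepsilon))$.

**Remark 5.7 (Scope of the Lower Bound).** Theorem 5.4 covers every predictor, including one with full access to the scheduler's state. It concerns forecasts offered to the whole workload. Particular jobs can still receive exact quotes, as in Theorem 5.3(a).

Appendices A–C contain the proofs.

## 6. Consequences for Cross-Facility Training

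Suppose the training job at each facility belongs to one of the $n$ types. It reads the current model when it starts and returns its update before it ends.

**Corollary 6.1 (One Wait for All Rounds).** Let $T_{\rm sync}=g+\bar h$. Just before any slot $t$, and for any $R$, a federation can book $R$ consecutive rounds of length $T_{\rm sync}$ that begin at
$$t_0=t+\Lambda+g\|N(t)\|_1 .$$
Every update has staleness zero, no existing booking moves, and Theorem 5.3 continues to hold. Averaged over the booking time, $\langle t_0-t\rangle\le C/\varepsilon$.

The proof is in Appendix D. Training thus takes $O(1/\varepsilon+R)$ slots on average, compared with order $R/\varepsilon$ when each round pays a typical queue wait. Every facility contributes to every round, so any convergence theorem for synchronous FL applies unchanged.

## 7. Conclusion and Limitations

A heavily loaded facility can supply the forecasts that queue-aware FL needs, with no loss of capacity and a vanishing relative increase in mean delay. The remaining logarithmic costs cannot be removed.

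The results are asymptotic and the constants are large. We assume i.i.d. arrivals with known rates and finitely many job types, and $\psi$ depends on the steady state of the reference. QuoteQueue preserves mean delays but changes their distribution, since pool jobs start much sooner than calendar jobs. Jobs with random run times must tolerate suspension at frame boundaries, although this affects at most $P$ jobs per frame. With both random run times and several bottlenecks, we do not know whether the added delay can be made logarithmic.

## References

- Ata, B. and Olsen, T. L. Near-optimal dynamic lead-time quotation and scheduling under convex-concave customer delay costs. *Oper. Res.*, 2009.
- Bansal, N., Chan, H.-L., and Pruhs, K. Competitive algorithms for due date scheduling. *Algorithmica*, 2011.
- Bell, S. L. and Williams, R. J. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling. *Ann. Appl. Probab.*, 2001.
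- Billera, L. J. and Sturmfels, B. Fiber polytopes. *Ann. of Math.*, 1992.
- Eryilmaz, A. and Srikant, R. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.*, 2012.
- Faisal, A. B., Martin, N., Bashir, H. M., Lamelas, S., and Dogar, F. R. Towards providing reliable job completion time predictions using PCS. arXiv:2401.10354, 2024.
- Grosof, I., Scully, Z., Harchol-Balter, M., and Scheller-Wolf, A. Optimal scheduling in the multiserver-job model under heavy traffic. *POMACS*, 2022.
- Harrison, J. M. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. *Ann. Appl. Probab.*, 1998.
- Harrison, J. M. and Van Mieghem, J. A. Dynamic control of Brownian networks: state space collapse and equivalent workload formulations. *Ann. Appl. Probab.*, 1997.
- Kaminsky, P. and Lee, Z.-H. Effective on-line algorithms for reliable due date quotation and large-scale scheduling. *J. Sched.*, 2008.
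- Li, Y., Dey, E., Li, Z., Raghavan, K., Madduri, R., and Kim, K. FedQueue: Queue-aware federated learning for cross-facility HPC training. arXiv:2605.02125, 2026.
- Meyn, S. Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM J. Control Optim.*, 2009.
- Mu'alem, A. W. and Feitelson, D. G. Utilization, predictability, workloads, and user runtime estimates in scheduling the IBM SP2 with backfilling. *IEEE TPDS*, 2001.
- Nurmi, D., Brevik, J., and Wolski, R. QBETS: Queue bounds estimation from time series. *JSSPP*, 2007.
- Palanciyan, Z., van Osch, T., van der Wal, D., Kotevska, O., and Kok, T. Cross-facility LLM pre-training on HPC. arXiv:2610.03457, 2026.
- Plambeck, E. L. Optimal leadtime differentiation via diffusion approximations. *Oper. Res.*, 2004.
- Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.
- Smith, W., Foster, I., and Taylor, V. Scheduling with advanced reservations. *IPDPS*, 2000.
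- Spencer, J., Sudan, M., and Xu, K. Queuing with future information. *Ann. Appl. Probab.*, 2014.
- Tijdeman, R. The chairman assignment problem. *Discrete Math.*, 1980.
- Truong, V.-A. Optimal advance scheduling. *Management Sci.*, 2015.
- Whitt, W. Predicting queueing delays. *Management Sci.*, 1999.
- Xie, R., Scully, Z., Righter, R., and Grosof, I. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

## A. Preliminaries and Proof of Lemma 5.2

We use two standard results.

*Hoeffding's maximal inequality.* Among $j$ independent centered variables bounded by a constant, some partial sum exceeds $x$ in absolute value with probability at most $2e^{-cx^2/j}$.

*LP sensitivity* (Schrijver, 1986, Theorem 10.5). Suppose $\max\{\mathbf c\cdot z:\mathbf Az\le\mathbf b\}$ and $\max\{\mathbf c\cdot z:\mathbf Az\le\mathbf b'\}$ are both finite. Then every optimizer of the first lies within $L\|\mathbf b-\mathbf b'\|$ of an optimizer of the second, where $L$ depends only on $\mathbf A$. The case $\mathbf c=0$ is Hoffman's error bound.

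### A.1 Workload Bounds

For a bottleneck $\mu$, let $\iota_t=1-\mu\cdot s(t)\in[0,1]$ be its idleness. Let $a_t$ be the $\mu$-weighted work arriving in slot $t$. It has mean $1-\varepsilon$ and variance $\sigma_\mu^2\ge p_0(1-\varepsilon)^2$.

**Lemma A.1.** Under any scheduler with finite mean delays, $T^{-1}\sum_{t<T}\mathbb E\iota_t\to\varepsilon$. Under Assumption 5.1, also $\mathbb E\|Q(T)\|^2=o(T)$ and $\mu\cdot\mathbb EQ_\infty\ge\sigma_\mu^2/(2\varepsilon)-C$.

*Proof.* Fix $u\ge0$ and let $f_t=(\|Q(t)\|-u)^+$. Increments of $Q$ are bounded, so $f_t^2-f_{t-1}^2\le2f_t(f_t-f_{t-1})\le Cf_t$. Hence
$$\mathbb E\|Q(T)\|^2\le2u^2+C\sum_{t\le T}\mathbb Ef_t .$$
With finite mean delays and $u=0$, this is $O(T)$. The first claim then follows from $\mu\cdot Q(T)=\sum_{t<T}(a_t-1+\iota_t)$. Under Assumption 5.1, divide by $T$, let $T\to\infty$, and then let $u\to\infty$ to obtain the second claim.

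Finally, since $\mu\cdot Q(t)\ge0$ and $\iota_t\ge0$,
$$(\mu\cdot Q(t+1))^2-(\mu\cdot Q(t))^2\ge2(\mu\cdot Q(t))(a_t-1)+(a_t-1)^2-C\iota_t .$$
Averaging expectations gives $0\ge-2\varepsilon\,\mu\cdot\mathbb EQ_\infty+\sigma_\mu^2-C\varepsilon$. ∎

Run times of unstarted jobs are independent of the scheduler's history, and at most $b$ unfinished jobs have started. Together with Lemma A.1, this gives, for small $\varepsilon$,
$$\mathbb EQ_{\infty,i}\le m_i\lambda_i\bar q_i^{\,\rm ref}+C,\qquad \bar q^{\,\rm ref}\ge c/\varepsilon.\tag{3}$$

### A.2 Construction of the Lifting

Call $\mathbf c>0$ *generic* if its entries are linearly independent over $\mathbb Q$. For such $\mathbf c$ and $V\in M\mathbb R_+^n$, the program $\min\{\mathbf c\cdot z:Mz=V,\ z\ge0\}$ has a unique solution $\psi_{\mathbf c}(V)$. Indeed, its optimal face is compact, and an edge of that face would have a rational direction orthogonal to $\mathbf c$. By LP sensitivity, all the maps $\psi_{\mathbf c}$ are $L$-Lipschitz for one constant $L=L(M)$.

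Let $\Psi$ be the set of $L$-Lipschitz maps $\psi:M\mathbb R_+^n\to\mathbb R_+^n$ with $\psi(0)=0$ and $M\psi(V)=V$. The set $\mathcal M=\{\mathbb E\psi(MQ_\infty):\psi\in\Psi\}$ is convex. It is compact by the Arzelà–Ascoli theorem and dominated convergence.

Suppose $\mathbb EQ_\infty\notin\mathcal M+\mathbb R_+^n$. Strict separation gives $\mathbf c\ge0$ with $\mathbf c\cdot\mathbb EQ_\infty<\min_{x\in\mathcal M}\mathbf c\cdot x$. By compactness, we may perturb $\mathbf c$ to be generic. But $\mathbf c\cdot\psi_{\mathbf c}(MQ_\infty)\le\mathbf c\cdot Q_\infty$ pointwise, a contradiction. ∎

## B. Proof of Theorem 5.3

We take $\varepsilon$ small, so that $H$ is large and $\varepsilon H\le1$. Constants in bounds stated in terms of $H$ do not depend on $C_*$, which is fixed in Section B.5. Lemma B.3 shows that $Mv_r\le0$ on every sample path, so all frame targets lie in $\mathcal C$ by (1).

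### B.1 Frames and Waiting Times

Let $\Gamma_i(\mathcal I)$ be the number of type-$i$ lanes summed over the slots of an interval $\mathcal I$.

**Lemma B.1.** For every type $i$, interval $\mathcal I$ and period $r$:

1. $\big|\Gamma_i([0,rH))-\sum_{j<r}y_{j-D,i}\big|\le C$, where the sum is over $j\ge0$.
2. $\Gamma_i(\mathcal I)\le(\nu_i+\eta)|\mathcal I|+C$.
3. $\mathcal I$ contains at least $\beta|\mathcal I|-C$ type-$i$ appointments.
4. At most $P+1$ type-$i$ jobs are started and unfinished at any time.
5. A pool job submitted in slot $t$ finishes before slot $t+\Lambda$, and within $(P+1)g$ slots of its start.

*Proof.* The deficits sum to zero after each step. They stay above $-1$, because the selected deficit is positive before it is reduced. They are therefore bounded by $|\mathcal S|$ in absolute value. So over any interval, each configuration is used its target number of times up to a constant. This gives items 1–3.

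A pool job starts only when no job of its type is suspended. Hence at most $P$ pool jobs of that type are started and unfinished. A calendar job ends within its frame. This gives item 4.

In a frame that opens with a type-$i$ appointment, the oldest unfinished pool job present at the opening receives a lane within $\bar h$ slots. It finishes in that frame, since $\ell\ge2\bar h$. A pool job with $j$ older unfinished pool jobs therefore finishes in fewer than $(j+2)g$ slots. We have $j\le H-1+P$ at submission and $j\le P-1$ at the start. ∎

By item 5, jobs started in period $r$ finish by the end of period $r+1$, so the planner has its inputs in time. At any moment, configurations are known at least $(D-2)H\ge\Lambda$ slots ahead.

### B.2 Accuracy of the Quotes

**Lemma B.2.** Parts (a) and (b) of Theorem 5.3 hold.

*Proof.* A calendar job starts at its appointment and is never suspended. A deterministic job is never suspended because $m_i$ divides $\ell$. The completion bound is Lemma B.1(5).

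Consider a type-$i$ pool job submitted in slot $t$. Then $0\le q<\Lambda$, so $|e|\le CH$. The configurations and bookings in $[t,t+\Lambda)$ are determined by $\mathcal F$, and later pool jobs cannot delay this one. If the type is deterministic, $q$ is therefore determined by $\mathcal F$.

Otherwise, condition on $\mathcal F$. Let $Z$ be the remaining run time of the type-$i$ jobs that have started or are ahead in the pool. Let $Y(u)$ be the total run time of the type-$i$ calendar jobs booked in $[t,t+u)$. During $[t,t+q)$, every type-$i$ lane works on these jobs. All jobs counted in $Z+Y(q)$ have started by the end of slot $t+q$. By Lemma B.1(4),
$$|\Gamma_i([t,t+q))-Y(q)-Z|\le C.$$

For $0\le u\le\Lambda$, define
$$f(u)=\Gamma_i([t,t+u))-\mathbb E[Y(u)+Z\mid\mathcal F],\qquad \Xi=\max_{u\le\Lambda}\big|Y(u)+Z-\mathbb E[Y(u)+Z\mid\mathcal F]\big|.$$
Then $|f(q)|\le C+\Xi$. At most $CH$ conditionally independent bounded run times enter $\Xi$, so $\mathbb P(\Xi>x\mid\mathcal F)\le2e^{-cx^2/H}$.

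Each appointment comes with a lane for $\ell$ slots and uses at most $\ell/2$ of them. By Lemma B.1(3), $f(u')-f(u)\ge c(u'-u)-C$ for $u'\ge u$.

For a conditionally independent copy $(q',\Xi')$, it follows that $|q-q'|\le C(1+\Xi+\Xi')$. The symmetric variable $q-q'$ is thus sub-Gaussian with parameter $C\sqrt H$. By Jensen's inequality,
$$\mathbb E[e^{\theta(q-\hat q)}\mid\mathcal F]\le\mathbb E[e^{\theta(q-q')}\mid\mathcal F]\le e^{CH\theta^2}.\qquad∎$$

### B.3 Tracking the Reference

We may generate the process from an independent array $(h_{i,r,j})$, independent of the arrivals. The $j$-th type-$i$ job started in period $r$ receives $h_{i,r,j}$, and unused entries serve as the planner's fresh draws. No entry is inspected before the corresponding start, so the real system has the correct law. The input to the simulation also has the correct law.

Let $\mathcal G_r$ be generated by the arrivals, array entries and simulation randomness of the periods before $r$. The configurations of period $r$ are $\mathcal G_r$-measurable. Given $\mathcal G_r$ and the arrivals of period $r$, different types evolve independently during that period. Moreover, the event $\{J_{i,r}\ge j\}$ depends only on $h_{i,r,1},\dots,h_{i,r,j-1}$. Optional stopping and Hoeffding's inequality give, for both versions of $X_r$,
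$$\mathbb E[X_r\mid\mathcal G_r]=-\varepsilon H\nu,\qquad\mathbb E\|X_r\|^2\le CH,\qquad\|X_r\|\le CH.\tag{4}$$

**Lemma B.3.** The planner is well defined, and
$$Mv_r\le0,\qquad\|v_r\|\le C(\|X_r\|+\sqrt H),\qquad\langle\psi_i(V_r)\rangle\le\mathbb EQ_{\infty,i}+CH .$$

*Proof for the simulation version.* Since $Ms\le\mathbf 1=M\nu$ for every configuration,
$$W_{r+1}=W_r+MX_r+I_r\quad\text{with }I_r\ge0.$$
Assume inductively that $V_r\in M\mathbb R_+^n$ and $V_r\le W_r$. The polyhedron in step 1 then contains $Q^{\rm sim}((r+1)H)$.

The point $\psi(V_r)+X_r$ satisfies all its constraints except possibly $z\ge0$, which it violates by at most $\|X_r\|$. By Hoffman's bound, $z$ lies within $C\|X_r\|$ of this point. By convexity, $V_{r+1}\in M\mathbb R_+^n$, and
$$V_r+MX_r\le V_{r+1}\le W_{r+1},\qquad\|V_{r+1}-V_r\|\le C\|X_r\|+\sqrt H .$$
This closes the induction and proves the first two claims.

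Let $G_r=W_r-V_r$, so that $0\le G_r\le W_r$. We have $0\le W_{r+1}-Mz\le G_r+I_r$. Step 2 therefore gives
$$\|G_{r+1}\|^2+2\sqrt H\|G_{r+1}\|\le\|G_r+I_r\|^2\le\|G_r\|^2+2W_r\cdot I_r+\|I_r\|^2 .$$
Since $W_r\cdot I_r\ge0$,
$$\begin{aligned}2W_r\cdot I_r+\|I_r\|^2&\le4W_r\cdot I_r+2\|MX_r+I_r\|^2+2\|MX_r\|^2\\&=2\big(\|W_{r+1}\|^2-\|W_r\|^2\big)-4W_r\cdot MX_r+2\|MX_r\|^2 .\end{aligned}$$
Take expectations and average over $r<R$. The term $\mathbb E\|W_R\|^2/R$ vanishes by Lemma A.1. Also $\langle\|W_r\|\rangle\le C/\varepsilon+CH$. So (4) gives
$$2\sqrt H\,\langle\|G_r\|\rangle\le C\varepsilon H\langle\|W_r\|\rangle+CH\le CH .$$
For every slot $t$ of period $r$, we have $\psi_i(V_r)\le\psi_i(MQ^{\rm sim}(t))+C\|G_r\|+CH$. Averaging, and using Assumption 5.1 and Lemma 5.2, proves the third claim.

*Proof for one bottleneck.* Here $\psi$ is linear, with $\mu\cdot\psi(V)=V$ and slope at most $1/\mu_i$ in each coordinate with $\mu_i>0$. The first two claims follow directly.

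Write $\operatorname{Var}(h_i)$ for the run-time variance of type $i$. Conditional independence and Wald's identity give
$$\mathbb E(\mu\cdot X_r)^2=\varepsilon^2H^2+\operatorname{Var}\Big(\sum_i\mu_im_iA_{i,r}\Big)+\sum_i\mu_i^2\operatorname{Var}(h_i)\,\mathbb EJ_{i,r}.$$
Cumulative starts never exceed cumulative arrivals, so $\langle J_{i,r}\rangle\le\lambda_iH$. Hence $\langle(\mu\cdot X_r)^2\rangle\le\varepsilon^2H^2+H\sigma_\mu^2$. Averaging $V_{r+1}^2\le(V_r+\mu\cdot X_r)^2$ and applying Lemma A.1 yields
$$\langle V_r\rangle\le\frac{\sigma_\mu^2}{2\varepsilon}+1\le\mu\cdot\mathbb EQ_\infty+C .$$
The third claim follows from the definition of $\psi$. ∎

### B.4 Idle Lanes

Let $\omega_{i,r}$ be the unused type-$i$ lane time in period $r$. A lane could idle while many jobs wait on the calendar. The next lemma shows that this is exponentially unlikely.

**Lemma B.4.** For $r\ge1$ there is an event $\mathcal E_r$, independent of $\mathcal G_{r-1}$, with $\mathbb P(\mathcal E_r)\le Ce^{-cH}$. Outside it, $\|v_r\|\le\eta H$, and each type satisfies $\omega_{i,r}=0$ or $N_i(rH)\le CH$.

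*Proof.* Fix a small constant $\delta>0$. For each type and each $r'\in\{r-1,r\}$, consider the partial sums of the centered arrival counts in period $r'$, and the sums $\xi_{i,r'}(j)$ for $j\le(P+\bar A)H$. Let $\mathcal E_r$ be the event that one of these exceeds $\delta H$ in absolute value. Hoeffding's inequality bounds its probability.

Outside $\mathcal E_r$, we have $\|X_r\|\le C(\delta+\varepsilon)H$, so $\|v_r\|\le\eta H$ by Lemma B.3. Now fix a type $i$.

*Case 1: some type-$i$ appointment $a$ in periods $r-1$ or $r$ is unused.* No job submitted by slot $a-\Lambda$ booked a later appointment, because $a$ was available to it. So at most $H+\Lambda$ type-$i$ jobs were waiting after that slot, and none if $a<\Lambda$. At most $H+\Lambda$ further slots pass before $rH$. Thus $N_i(rH)\le CH$.

*Case 2: all these appointments are used.* Suppose $\omega_{i,r}>0$. Then the pool is empty at the end of some slot $t_1$ of period $r$. For a deterministic type, take the last slot divisible by $m_i$ at or before the idle slot.

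Let $t'$ be the last slot of $[(r-1)H,t_1]$ in which a type-$i$ job was sent to the calendar, or $t'=(r-1)H-1$ if there is none. Put $u=t_1-t'$. A job is sent to the calendar only when the pool holds $H$ jobs, and at most $P$ jobs start per slot. In either case, therefore, $u\ge H/(2P)$.

Every type-$i$ arrival in $(t',t_1]$ joins the pool and starts in that interval. One more job starts at each appointment. Outside $\mathcal E_r$, Lemma B.1(3) shows that the jobs started in the interval have total run time at least
$$m_i(\lambda_i+\beta)u-C\delta H-C\ \ge\ \big((1-\varepsilon)\nu_i+\beta\big)u-C\delta H-C .$$
By Lemma B.1(2) and (4), the same total is at most $(\nu_i+\beta/4)u+C$. This is a contradiction for small $\delta$ and $\varepsilon$. ∎

### B.5 Telescoping Sum and Final Delay Bound

Choose $C_*$ so that $\mathbb P(\mathcal E_r)\le\varepsilon^4$. Fix a type $i$ and drop its index, so that $X_r,v_r,y_r,\nu,\psi$ now denote $i$-th coordinates.

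Let $x_r$ be $mN(rH)$ plus the remaining run time of the started jobs of this type at time $rH$. Define
$$U_r=x_r+\Big(\Gamma([0,rH))-\sum_{0\le j<r}y_j\Big)-(1-\kappa)\psi(V_r).$$
This is $\mathcal G_r$-measurable. By Lemma B.1(1), the bracket is at most $CH$ in absolute value.

Put $\zeta_r=\xi_r(J_r)-\xi_r(A_r)$ in the simulation version, and $\zeta_r=0$ with one bottleneck. In the first case $\zeta_r=\sum_j(\mathbf 1\{j\le J_r\}-\mathbf 1\{j\le A_r\})(h_{r,j}-m)$ is a martingale transform. In both cases,
$$\mathbb E[\zeta_r\mid\mathcal G_r]=0,\qquad\mathbb E\zeta_r^2\le\operatorname{Var}(h_i)\,\mathbb E|J_r-A_r|.\tag{5}$$

Work balance reads
$$x_{r+1}-x_r=mA_r+\xi_r(J_r)-\Gamma([rH,(r+1)H))+\omega_r .$$
Combining it with steps 3 and 4 of the planner gives
$$U_{r+1}-U_r=\kappa X_r+\zeta_r+\omega_r+(1-\kappa)v_r\chi_r,$$
where $\chi_r$ indicates that step 4 discarded the correction. The right side is at most $CH$ in absolute value.

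Let $\hat U_r=(U_r-C_1H)^+$. Choose $C_1$ so large that the alternative $N(rH)\le CH$ in Lemma B.4 forces $\hat U_{r+1}=0$. This is possible because $\psi\ge0$. Lemma B.4 then gives, on every sample path,
$$\hat U_{r+1}\le\big(\hat U_r+\kappa X_r+\zeta_r+CH\mathbf 1_{\mathcal E_r}\big)^+ .$$

Since $|\hat U_r-\hat U_{r-1}|\le CH$ and $\mathcal E_r$ is independent of $\mathcal G_{r-1}$, we have $\mathbb E[\hat U_r\mathbf 1_{\mathcal E_r}]\le\varepsilon^4(\mathbb E\hat U_r+CH)$. Square the last display, and use (4), (5) and $\kappa\ge\varepsilon$:
$$\kappa\varepsilon H\nu\,\mathbb E\hat U_r\le\mathbb E\hat U_r^2-\mathbb E\hat U_{r+1}^2+C(\kappa^2H+\mathbb E\zeta_r^2).\tag{6}$$

For $t$ in period $r$, we have $mN(t)\le\hat U_r+\psi(V_r)+CH$. Telescoping (6), and applying Lemma B.3 and (3), we obtain
$$\bar q_i\le\bar q_i^{\,\rm ref}+C\Big(H+\frac\kappa\varepsilon+\frac{\langle\zeta_r^2\rangle}{\kappa\varepsilon H}\Big).\tag{7}$$
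If all types are deterministic or there is one bottleneck, then $\zeta_r=0$ and $\kappa=\varepsilon$. This proves (c).

In the remaining case we show that $\langle\zeta_r^2\rangle\le C\sqrt H$. The jobs started in period $r$ have total run time $mJ_r+\xi_r(J_r)$. By Lemma B.1, this is at most $y_{r-D}+C$. So for $r\ge D$,
$$m\,\mathbb E(J_r-A_r)^+\le\mathbb E\big[|v_{r-D}|+|H\nu-mA_r|+|\xi_r(J_r)|\big]+C\le C\sqrt H .$$

Next, $\sum_{r<R}(A_r-J_r)=N(RH)$, and this has expectation $o(R)$. Indeed, (6) gives $\mathbb E\hat U_R^2=O(R)$, while $\psi(V_R)\le C\|W_R\|$ is controlled by Lemma A.1. Since $|J_r-A_r|=2(J_r-A_r)^++(A_r-J_r)$, the bound on $\langle\zeta_r^2\rangle$ follows from (5).

With $\kappa=H^{-1/4}$, the added delay in (7) is at most $C\varepsilon^{-1}H^{-1/4}$. This is $o(\bar q^{\,\rm ref})$ by (3), which proves (d). ∎

## C. Proofs of Theorem 5.4 and Corollary 5.5

### C.1 The Lower Bound

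We find windows in which little work has been promised. If no job arrives during such a window, the scheduler must either idle or start a job well before its quoted time.

Fix a bottleneck $\mu$ with $\mu_j>0$, and let $m_i^-$ be the least possible run time of type $i$. For the two claims of the theorem, set respectively
$$(d,\gamma)=(\bar q_j,\ \mu_j\nu_j)\qquad\text{and}\qquad(d,\gamma)=\big(0,\ \mu_j\nu_j(1-m_j^-/m_j)\big).$$
In both cases $\gamma\in(0,1]$ is a constant. Let $C_2$ bound the $\mu$-weighted remaining work of started jobs. For a constant $C_3\ge2$ chosen below, put
$$\delta=C_3(1+\rho^2+d),\qquad \tau=\lceil2(3+C_2)\delta/\gamma\rceil .$$

**Lightly booked windows are common.** Call a job *due at $t$* if it is waiting just before slot $t$ and its quoted start time is less than $t+\tau+\delta$. A job is due for at most $\tau+\delta+e^++1$ values of $t$, and $\mathbb E[e^+\mid\mathcal F]\le\rho\le\delta-1$. The average number of due type-$i$ jobs is therefore at most $\lambda_i\min\{\tau+2\delta,\bar q_i\}$.

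Let $\Phi_t$ be $C_2$ plus the sum of $\mu_im_i^-$ over the jobs due at $t$. Since $\sum_i\mu_i\nu_i=1$, in both cases
$$\langle\Phi_t\rangle\le(1-\gamma)(\tau+2\delta)+d+C_2\le(1-\gamma/2)\tau .$$
By Markov's inequality, the event $\Phi_t\le(1-\gamma/4)\tau$ has time-averaged probability at least $\gamma/4$. This event is determined before slot $t$.

**Such windows force idleness or an early start.** At most $P\tau$ jobs start in $[t,t+\tau)$. So, given the past, with probability at least $p^\tau$ no job arrives in this window and every job started in it has its least possible run time. Here $p>0$ is a constant.

Suppose both events occur. If every job started in the window was due at $t$, the $\mu$-weighted work done is at most $\Phi_t$. The window then contains idleness at least $\gamma\tau/4$. Otherwise, some job starts in the window with $e<-\delta$.

By Lemma A.1 and Markov's inequality, the first outcome has time-averaged probability at most $4\varepsilon/\gamma$. Each job has $e<-\delta$ with probability at most $\exp(-\delta^2/2\rho^2)$, read as zero if $\rho=0$, and its start lies in at most $\tau$ windows. Hence
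$$\frac\gamma4\,p^\tau\le\frac{4\varepsilon}\gamma+\tau\|\lambda\|_1\exp\Big(-\frac{\delta^2}{2\rho^2}\Big).$$

We have $\delta^2/(2\rho^2)\ge C_3\delta/2$, and $\tau\le C\delta$ with $C$ independent of $C_3$. For large $C_3$, the last term is therefore at most $\gamma p^\tau/8$. Thus $\varepsilon\ge\gamma^2p^\tau/32$, which gives $\log(1/\varepsilon)\le C(1+\rho^2+d)$. ∎

### C.2 The Tight Laws

Part (a) combines Theorems 5.3 and 5.4.

For (b), let $m_1<m_2$. Shortest-job-first (SJF) never idles while work is present. Its total work is a reflected random walk with drift $-\varepsilon$, and the system regenerates when empty. It therefore satisfies Assumption 5.1, and its time averages converge. Theorem 5.3(c) gives the upper bound.

SJF minimizes total unfinished work on every sample path. Any other scheduler thus has $m_1N_1+m_2N_2\ge m_2N_2^{\rm SJF}-C$, which rearranges to
$$N_1+N_2\ge N_2^{\rm SJF}+(1-m_1/m_2)N_1-C .$$
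Under SJF, the type-1 work exceeds that of a node serving type 1 alone by at most $m_2$. That node has load at most $\nu_1<1$, so $\langle N_1^{\rm SJF}\rangle\le C$. Under exact quotes, Theorem 5.4 gives $\langle N_1\rangle\ge c\log(1/\varepsilon)-C$. Averaging the display proves the lower bound. ∎

## D. Proof of Corollary 6.1

If an appointment at or after $t+\Lambda$ is free, no job of that type holds a later one. The booked appointments from $t+\Lambda$ onward are therefore consecutive, and they all precede $t_0$.

For round $r=0,\dots,R-1$, each facility's job books the first appointment of its type in
$$[t_0+rT_{\rm sync},\ t_0+rT_{\rm sync}+g).$$
If several of the federation's jobs share a type, they are submitted as one co-allocated job, which we take to be among the $n$ types. Each job starts at its appointment and runs without suspension. It finishes by $t_0+(r+1)T_{\rm sync}$, so every staleness is zero.

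The bookings are at least $\Lambda$ slots ahead, so Lemmas B.1 and B.2 are unaffected. The finitely many extra jobs are not counted in $A_{i,r}$, and they finish by a deterministic time. Lemma B.4 and (6) hold for all sufficiently late periods, and cumulative starts exceed counted arrivals by at most a constant. The long-run bounds are therefore unchanged.

Finally, $\langle t_0-t\rangle\le\Lambda+g\sum_i\lambda_i\bar q_i\le C/\varepsilon$ by Theorem 5.3 and Assumption 5.1. ∎
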